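\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bp}{\beta_{\mathrm{pos}}}
\newcommand{\bn}{\beta_{\mathrm{neg}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Approximation Factors and Near-Optimal Sample Complexity under Under-Representation and Label Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification when the training data carries unknown under-representation and label bias, in the model of Blum \& Stangl. Sharma, Deshpande \& Shah (2023) bound the error of the reweighing classifier by $16\alpha^{-3}\,\OPT+\epsilon$, using on the order of $\alpha^{-6}\beta^{-2}\epsilon^{-2}$ samples. Here $\alpha$ is the subgroup imbalance, one subgroup is retained at rate $\beta$, and labels are clean. For arbitrary distributions and classes of VC dimension $d$, we prove:
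\begin{enumerate*}
\item The exact worst-case factor of that classifier is $(1+1/\alpha)^2$, and the best factor of any learner is $(1+1/\alpha)/2$.
\item With two retention rates $\bp,\bn$ and a label flip rate $\nu$, reweighing has no finite factor. The best factor is $1/\alpha$, or $2/\alpha$ if the output must be a single member of the class.
\item A learner that knows none of these parameters reaches error $C\cdot\OPT+\epsilon$, for any fixed $\gamma>0$, all $C\ge(1+\gamma)/\alpha$ and all $\epsilon\le\alpha$, from
$\widetilde O\big(\frac{d}{(1-\nu)\epsilon}\big(\frac{1}{\min(\bp,\bn)}+\frac{\nu\bp}{C\bn^2}\big)\big)$
samples. Up to logarithms, this is minimax optimal in $d,\epsilon,C,\bp,\bn$ and $\nu$ simultaneously.
\end{enumerate*}
\end{abstract}

\section{Introduction}

Training data for decisions about people often contains too few members of a disadvantaged group, and records their outcomes unfavorably. Blum \& Stangl \cite{BS} model both effects. The positive and negative examples of one group are retained with probabilities $\bp$ and $\bn$, and its positive labels are flipped with probability $\nu$. The learner sees only the biased data and is tested on the original distribution.

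Without further assumptions, the biased data does not determine the best classifier. One can still hope for error within a bounded multiple of the optimal error $\OPT$, however severe the bias. Sharma et al.\ \cite{SDS} give such a guarantee for the reweighing classifier $\hat g$ of Kamiran \& Calders \cite{KC}. Let $\alpha$ be the ratio of the smallest to the largest of the four label--group probabilities. If one subgroup is retained at rate $\beta$ and no label is flipped, their Theorem 1 places the reweighed loss between $\alpha^2/4$ and $4/\alpha$ times the true loss. Their Theorem 2 then states that, with probability $1-\delta$ over $N$ samples, the true risk satisfies\footnote{Bound \eqref{eq:old} has no term for the complexity of the hypothesis class. Theorem \ref{thm:samples} shows that one is needed, so we compare with \eqref{eq:old} at fixed VC dimension.}
\begin{equation}\label{eq:old}
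R(\hat g)\le \frac{16}{\alpha^3}\,\OPT+\frac{16}{\alpha^3\beta}\sqrt{\frac{\ln(2/\delta)}{2N}} .
\end{equation}
This leads to our question: \emph{What is the smallest multiple of $\OPT$ that can be guaranteed under unknown data bias, and how much biased data does the guarantee require?}

\paragraph{Our Contributions:}
\begin{itemize}
\item We determine every factor in Table \ref{tab}. At $\alpha=0.1$, the factor in \eqref{eq:old} is $16000$, the true factor of reweighing is $121$, and the best possible factor is $5.5$.
\item Our main result, Theorem \ref{thm:main}, covers the full Blum--Stangl model. It has factor $(1+\gamma)/\alpha$ and needs no unbiased data and no knowledge of $\alpha,\bp,\bn,\nu$. In the setting of \eqref{eq:old}, it lowers the sample size from order $\alpha^{-6}\beta^{-2}\epsilon^{-2}$ to $\widetilde O(d/(\beta\epsilon))$.
\item We prove a sample complexity lower bound that matches Theorem \ref{thm:main} up to logarithms, for every value of the three bias parameters. It holds even for learners that know them.
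\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Unknown bias & \multicolumn{2}{c}{Reweighing} & Best learner with & Best\\
 & in \cite{SDS} & exact & output in the class & learner\\
\midrule
One of $\bp,\bn$ & $\le 16/\alpha^3$ & $(1+1/\alpha)^2$ & $1/\alpha$ & $(1+1/\alpha)/2$\\
$\bp$ and $\bn$ & -- & $\infty$ & $1/\alpha$ & $(1+1/\alpha)/2$\\
$\bp$, $\bn$ and $\nu$ & -- & $\infty$ & $2/\alpha$ & $1/\alpha$\\
\bottomrule
\end{tabular}
\caption{Worst-case multiples of $\OPT$. Each entry in the last three columns is tight.}
\label{tab}
\end{table}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:under} treats under-representation alone. Section \ref{sec:full} adds label bias and gives the lower bounds. Section \ref{sec:discussion} interprets the results. All proofs are in Appendix \ref{app}.

\section{Related Work}\label{sec:related}

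Blum \& Stangl \cite{BS} show that equal opportunity constraints can recover the optimal classifier exactly on a stylized distribution. Sharma \& Deshpande \cite{SD} extend this to Massart noise and to optimal classifiers that are fair and robust, under conditions on the bias parameters. Another line of work corrects the bias using information about the target distribution, such as an unbiased sample \cite{DT} or the true subgroup proportions \cite{VACT,AA}. We make neither kind of assumption. To our knowledge, \eqref{eq:old} is the only earlier multiplicative guarantee stated for this bias model.

The closest result in another model is due to Mansouri \& Ben-David \cite{MB}. For agnostic learning from positive and unlabeled data with unknown class prior $\pi$, they obtain the tight factor $\max(\pi,1-\pi)/\min(\pi,1-\pi)$. The entry $1/\alpha$ in the last row of Table \ref{tab} is the analogue of their factor. With unlimited data, it also follows from the known immunity of the balanced error to class-conditional label noise \cite{MROW,BM}. What is new in Theorem \ref{thm:main} is that this factor comes with the optimal sample complexity, without knowledge of the bias. In \cite{MB} the unlabeled sample follows the true marginal. Here the true negatives can be an arbitrarily small and unknown share of the examples labeled negative, even when $\alpha=1$, and this changes the rate. Our sample lower bound uses sparse and co-sparse sets, in the spirit of the claw number bound of \cite{MB}.

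Several other ingredients are known. Weighting all subgroups equally is a standard heuristic \cite{IAPL}, and its factor $1/\alpha$ for clean labels is immediate. Training one classifier per group is studied in \cite{DIKL}. Randomizing against uncertain costs appears in minmax regret optimization \cite{MJC}. Wang et al.\ \cite{WLL} rescale group losses using estimated noise rates. Those rates are not identifiable here, and Theorem \ref{thm:proper} rescales by an observable quantity instead. Finally, it is classical that relative deviation bounds give fast rates when multiplicative slack is allowed \cite{BBL}.

\section{Problem Setup}\label{sec:setup}

Let $(X,S,Y)\sim D$, with group $S\in\{0,1\}$ and label $Y\in\{0,1\}$. The subgroup $(y,s)$ has probability $p_{ys}=\Pr(Y=y,S=s)$. Throughout, we assume $\min p_{ys}\ge\alpha\max p_{ys}$ for some $\alpha\in(0,1]$.

Let $\bp,\bn\in(0,1]$ and $\nu\in[0,1)$. A point of group $1$ is always retained. A point of subgroup $(1,0)$ is retained with probability $\bp$, and a point of subgroup $(0,0)$ with probability $\bn$. The label of a retained point of subgroup $(1,0)$ is then changed to $0$ with probability $\nu$. The biased distribution $\widetilde D$ is the law of the resulting point, given that it is retained. The learner receives $N$ independent samples from $\widetilde D$.

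Let $\cH$ be a class of binary functions of $(x,s)$, which may ignore $s$, with VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. Put $R(h)=\Pr_D(h(X,S)\ne Y)$ and $\OPT=\inf_{h\in\cH}R(h)$. The risk of a randomized classifier is averaged over its coins. A learner \emph{has factor $C$} if $\Pr(R(\hat h)>C\cdot\OPT+\epsilon)\to0$ as $N\to\infty$, for every $\epsilon>0$, every such $\cH$ and $D$, and every bias in the model considered. Table \ref{tab} lists the infima of these factors; its upper bounds follow from our theorems with $\delta=1/N$. We write
\[
\beta=\min(\bp,\bn),\qquad \Gamma_0=\frac1{(1-\nu)\beta},\qquad \Gamma_1=\frac{\nu\bp}{(1-\nu)\bn^2},\qquad
\Lambda=4\Big(d\ln(2N+1)+\ln\frac{80}\delta\Big).
\]
Theorems \ref{thm:mix}--\ref{thm:proper} assume that
\begin{equation}\label{eq:burn}
N\ge 16\,\Gamma_0\Lambda/\alpha .
\end{equation}
The notation $O(\cdot)$ hides absolute constants, $O_\gamma(\cdot)$ hides a polynomial in $1/\gamma$, and a tilde also hides logarithms.

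\section{Stability of Reweighing: Under-Representation Bias}\label{sec:under}

Reweighing \cite{KC} replaces a loss $L$ by $L'=W_{YS}L$, where
$W_{ys}=\widetilde D(Y=y)\,\widetilde D(S=s)/\widetilde D(Y=y,S=s)$. As in \cite{SDS}, let $\hat g\in\cH$ minimize the empirical mean of $L'$, here for the 0--1 loss.

\begin{theorem}\label{thm:kc}
Suppose that $\nu=0$ and that one of $\bp,\bn$ equals $1$. There is $r>0$, depending only on the $p_{ys}$ and the bias, such that for every classifier $f$ and every non-negative loss $L$,
\[
r\,\E_D[L(f)]\le \E_{\widetilde D}[L'(f)]\le \Big(1+\frac1\alpha\Big)^2 r\,\E_D[L(f)].
\]
With probability at least $1-\delta$,
\[
R(\hat g)\le\Big(1+\frac1\alpha\Big)^2\bigg(\sqrt{\OPT}+4\sqrt{\frac{\Lambda}{\beta N}}\bigg)^2 .
\]
For every $\alpha$, reweighing has no factor below $(1+1/\alpha)^2$. If both $\bp$ and $\bn$ may vary, or if label bias is allowed, it has no finite factor, even for $\alpha=1$.
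\end{theorem}

Appendix \ref{app:kc} has the proof. A common scale in the weights does not affect the minimizer, so we compare the distortions of the subgroups with each other and do not bound each one separately. Other weights do better, and allow both subgroups to be under-sampled.

\begin{theorem}\label{thm:mix}
Suppose that $\nu=0$ and that \eqref{eq:burn} holds. There are learners, not given $\bp$ or $\bn$, that satisfy with probability at least $1-\delta$
\[
R(\hat h)\le\bigg(\sqrt{\rho\cdot\OPT}+8\sqrt{\frac{\Lambda}{\beta N}}\bigg)^2
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $\rho=1/\alpha$, and $\hat h\in\cH$;
\item $\rho=(1+1/\alpha)/2$, the learner is given $\alpha$, and on each group $\hat h$ randomizes between two members of $\cH$.
\end{enumerate}
\end{theorem}

The classifier in (b) mixes the best responses to the two most extreme label proportions that $\alpha$ permits. Appendix \ref{app:mix} gives the mixing weights.

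\begin{remark}
The finite-sample bounds of this section also hold for any $[0,1]$-valued loss for which the empirical minima are attained, with $d$ the VC dimension of the events $\{L(f)>z\}$. Apply Proposition \ref{prop:vc} to these events and use the triangle inequality in $L^2([0,1],dz)$. The rest of each proof is unchanged.
\end{remark}

\section{Stability Theorems for Under-Representation and Label Bias}\label{sec:full}

Our main learner takes a parameter $t\in(0,1/20]$ and applies the following steps to each group $s$.

\begin{enumerate}
\item Let $n$ and $m$ be the numbers of examples of the group with observed labels $1$ and $0$. Let $\hat v(h)$ and $\hat z(h)$ be the fractions of these two sets, respectively, on which $h$ predicts $0$.
\item Set $\tau=\Lambda/n$, $\eta=\Lambda/m$ and $\sigma=\tau+\eta$. Define
\[
w(h)=\max\{\hat v(h),\ \tau/t^4\},\qquad F(h)=\hat z(h)-w(h)-\sqrt{\sigma w(h)}/t .
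\]
\item Among all $h\in\cH$ with $F(h)\ge\max_{\cH}F-\eta/t^2$, let $\hat h_s$ be one with the smallest $w(h)$.
\end{enumerate}
The output is $\hat h(x,s)=\hat h_s(x,s)$. The learner does not use $\alpha,\bp,\bn,\nu$, or the identity of the biased group.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$, and let $t$ be a sufficiently small absolute constant times $\gamma$. For all $D,\bp,\bn,\nu$ and all $N$ satisfying \eqref{eq:burn}, with probability at least $1-\delta$,
\[
R(\hat h)\le\frac{1+\gamma}{\alpha}\,\OPT+O_\gamma\bigg(\sqrt{\OPT\cdot\frac{\Gamma_1\Lambda}{N}}+\frac{\Gamma_0\Lambda}{N}\bigg).
\]
Consequently, for all $C\ge(1+2\gamma)/\alpha$ and $\epsilon\in(0,\alpha]$, the guarantee $R(\hat h)\le C\cdot\OPT+\epsilon$ is reached with
\[
N=\widetilde O_\gamma\bigg(\frac{d+\ln(1/\delta)}{\epsilon}\Big(\Gamma_0+\frac{\Gamma_1}{C}\Big)\bigg).
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. The score $F$ is built from the Youden index $\hat z-\hat v$, which label flips shrink by an unknown factor. The square-root penalty dominates the noise caused by flipped points. The floor in $w$ and the selection in step 3 ensure that the sampling error of each label is charged to the mass of that label, and not to the possibly much larger mass of the other. This keeps $\alpha$ out of the additive terms.

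Sometimes one classifier from $\cH$ must serve both groups, for example because $S$ is unavailable at test time. The unknown shrinkage then matters, since it lowers the weight of group $0$ against group $1$. We compensate with the largest observed index. Let $\hat J(h)=\hat z(h)-\hat v(h)$ on group $0$, and let $\hat J_{\max}=\max_{h\in\cH}|\hat J(h)|$. Let $\hat G(h)$ be the sum of the empirical false positive and false negative rates on group $1$.

\begin{theorem}\label{thm:proper}
Let $\hat h\in\cH$ minimize $\hat G(h)-\hat J(h)/(2\hat J_{\max})$, where $0/0=0$. Under \eqref{eq:burn}, with probability at least $1-\delta$, for all $\gamma\in(0,1]$,
\[
R(\hat h)\le\frac{2+\gamma}{\alpha}\,\OPT+O\bigg(\Big(\frac{\Gamma_0}{\alpha}+\frac{\Gamma_1}{\alpha^2}\Big)\frac{\Lambda}{\gamma N}\bigg).
\]
\end{theorem}

This rule is again a reweighing of the four observed subgroups. Appendix \ref{app:proper} has the proof. The last two theorems, proved in Appendices \ref{app:factor} and \ref{app:samples}, give the matching lower bounds.

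\begin{theorem}\label{thm:factor}
Fix $\alpha\in(0,1]$, which may be known to the learner.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\nu=0$, $\bn=1$ and $\bp$ is unknown, no learner has a factor below $(1+1/\alpha)/2$. No learner that outputs a deterministic classifier has a factor below $1/\alpha$.
\item If $\bp,\bn,\nu$ are unknown, no learner has a factor below $1/\alpha$. No learner that outputs a member of $\cH$ has a factor below $2/\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:samples}
Let $d\ge5$ and let $\cH$ be the class of halfspaces in $\mathbb R^{d-1}$, which has VC dimension $d$. Fix any $\bp,\bn,\nu$, any $C\ge1$ and any $\epsilon\in(0,1/160]$. Suppose that a learner, which may know these numbers and may output any randomized classifier, achieves $R(\hat h)\le C\cdot\OPT+\epsilon$ with probability at least $9/10$ for every $D$ with all $p_{ys}=1/4$. Then
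\[
N=\Omega\bigg(\frac d\epsilon\Big(\Gamma_0+\frac{\Gamma_1}{C}\Big)\bigg).
\]
\end{theorem}

The distributions in Theorem \ref{thm:samples} are admissible for every $\alpha$. Hence, for fixed $\gamma$ and $\delta\le1/10$, the sample size in Theorem \ref{thm:main} is minimax optimal up to logarithms.

\section{Discussion}\label{sec:discussion}

\subsection{How Under-Representation and Label Bias Interact}
With clean labels, under-sampling costs a factor $1/\beta$ in sample size, so the factor $1/\beta^2$ implied by \eqref{eq:old} is avoidable. With label bias, a quadratic cost does appear, but only for the negatives. Take $\nu=1/2$ and fix $C$. If $\bn=1$, the cost is of order $1/\bp$. If $\bp=1$, it is of order $1/\bn^2$. In the second case the few true negatives must be detected against random fluctuations in the number of flipped positives.

\subsection{Practical Recommendations}
The weights of \cite{KC} preserve the group proportions of the biased data. They therefore cannot restore a group whose positives and negatives are both under-sampled. When the amount of bias is unknown, our worst-case bounds favor equal total weight on each subgroup. When label bias is also suspected, they favor one classifier per group, or the normalization of Theorem \ref{thm:proper} if a single classifier is required.

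\section{Conclusion}
We have determined the best multiplicative guarantees under unknown under-representation and label bias, and the sample complexity for all $C\ge(1+\gamma)/\alpha$ up to logarithms. The results are statistical: the learners assume exact optimization over $\cH$, and we report no experiments. We have not optimized the dependence on $\gamma$. For learners restricted to $\cH$ under label bias, our upper and lower bounds on the sample size still differ by up to $\alpha^{-3}$, apart from logarithms.

\appendix
\section{Proofs}\label{app}

Write $K=1/\alpha$, $M=\max p_{ys}$, $\Delta_0=\Gamma_0\Lambda/N$ and $\Delta_1=\Gamma_1\Lambda/N$. Every subgroup satisfies $M\le Kp_{ys}$ and $p_{ys}\ge\alpha/4$.

\subsection{Concentration}

\begin{proposition}\label{prop:vc}
Let $P_n$ be the empirical measure of $n\le N$ independent draws from $P$. For any family of events of VC dimension at most $d$, with probability at least $1-\delta/10$, every event $A$ in the family satisfies $|\sqrt{P_n(A)}-\sqrt{P(A)}|\le\sqrt{\Lambda/n}$.
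\end{proposition}

\begin{proof}
By the Vapnik--Chervonenkis relative deviation inequalities \cite[Theorem 5.1]{BBL} and Sauer's lemma, with probability at least $1-\delta'$ all $A$ satisfy
\[
P(A)-P_n(A)\le2\sqrt{P(A)\,\big(d\ln(2n+1)+\ln(4/\delta')\big)/n}.
\]
The same statement holds with $P$ and $P_n$ exchanged. Take $\delta'=\delta/20$, and use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$.
\end{proof}

We repeatedly use the following implication, valid for $x,y,z\ge0$ and $t\in(0,1]$:
\begin{equation}\label{eq:elem}
|\sqrt x-\sqrt y|\le\sqrt z\quad\Longrightarrow\quad |x-y|\le2\sqrt{yz}+z\le ty+2z/t .
\end{equation}

Each example has one of five \emph{types}: its true subgroup, with subgroup $(1,0)$ split into flipped and unflipped points. Given the types, the features are independent and follow the laws of $X$ given $(Y,S)$ under $D$. Apply Proposition \ref{prop:vc} to the frequency of each type, and, conditionally on the types, to the error events of $\cH$ within each type. Let $\mathcal E$ be the event that all ten conclusions hold. Then $\Pr(\mathcal E)\ge1-\delta$. The proofs of Theorems \ref{thm:mix}--\ref{thm:proper} are deterministic on $\mathcal E$.

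Fix a group $s$ and put $a=p_{0s}$, $c=p_{1s}$. Let $u(h)$ and $v(h)$ be the true false positive and false negative rates of $h$ on the group. The group contributes $au+cv$ to $R(h)$. Of its $m$ examples labeled $0$, suppose that $m_0$ are true negatives and $m_1$ are flipped positives. Let $\hat u(h)$ be the fraction of the former on which $h=1$. Let $\check v(h)$ be the fraction of the latter on which $h=0$, with $\check v=0$ if $m_1=0$. With $n,\hat v,\hat z,\tau,\eta,\sigma$ as in Section \ref{sec:full}, put
\[
\kappa=m_0/m,\qquad \lambda=1-\kappa,\qquad \omega=\eta+\lambda\tau .
\]
Then $\eta\le\omega\le\sigma$ and
\begin{equation}\label{eq:z}
\hat z=\kappa(1-\hat u)+\lambda\check v .
\end{equation}

\begin{proposition}\label{prop:good}
Assume \eqref{eq:burn} and $\mathcal E$. In each group $n,m_0>0$, and all $h\in\cH$ satisfy
\begin{gather}
|\sqrt{\hat v}-\sqrt v|\le\sqrt\tau,\qquad |\sqrt{\kappa\hat u}-\sqrt{\kappa u}|\le\sqrt\eta,\label{eq:dev}\\
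\lambda|\hat v-\check v|\le3\sqrt{\lambda\omega\hat v}+2\omega.\label{eq:flip}
\end{gather}
Moreover, $n$ and $m_0$ are at least a quarter of their expectations, and
\begin{equation}\label{eq:counts}
c\tau\le4\Delta_0,\qquad \frac{a\omega}\kappa\le32\Delta_0,\qquad \frac{a^2\lambda\omega}{\kappa^2}\le256\,c\Delta_1+2048\,\Delta_0^2 .
\end{equation}
\end{proposition}

\begin{proof}
We treat group $0$. For group $1$, replace $(\bp,\bn,\nu)$ by $(1,1,0)$ below, which only strengthens the bounds. Let $Z\le1$ be the probability that a point of $D$ is retained. Then
\[
\E n=N\bp(1-\nu)c/Z,\qquad \E m_0=N\bn a/Z,\qquad \E m_1=N\bp\nu c/Z .
\]
On $\mathcal E$, the square root of each count is within $\sqrt\Lambda$ of the square root of its mean. By \eqref{eq:burn}, $\E n$ and $\E m_0$ are at least $4\Lambda$. Hence $n\ge\E n/4\ge\Lambda$, $m_0\ge\E m_0/4$ and $m_1\le2\E m_1+2\Lambda$.

The bounds \eqref{eq:dev} are part of $\mathcal E$, because $\kappa\Lambda/m_0=\eta$. In the same way $|\sqrt{\lambda\check v}-\sqrt{\lambda v}|\le\sqrt\eta$. Thus $|\sqrt{\lambda\check v}-\sqrt{\lambda\hat v}|\le\sqrt\eta+\sqrt{\lambda\tau}\le\sqrt{2\omega}$, and \eqref{eq:elem} gives \eqref{eq:flip}.

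The first bound in \eqref{eq:counts} follows from $n\ge\E n/4$. Next, $1+m_1/n\le3+8\nu/(1-\nu)\le8/(1-\nu)$. Therefore
\[
\frac{a\omega}{\kappa}=\frac{a\Lambda}{m_0}\Big(1+\frac{m_1}n\Big)\le\frac{32\Lambda}{N(1-\nu)\bn},
\qquad
\frac{a\lambda}\kappa=\frac{am_1}{m_0}\le\frac{8\nu\bp c}{\bn}+\frac{2a\omega}\kappa .
\]
The first inequality gives the second bound in \eqref{eq:counts}. The product of the two gives the third.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kc}}\label{app:kc}

\begin{proof}
Let $r_{ys}=\widetilde D(Y=y)\widetilde D(S=s)/p_{ys}$, and let $\ell_{ys}$ be the expected loss of $f$ on subgroup $(y,s)$. Under-sampling does not change $\ell_{ys}$, so
\[
\E_D[L]=\sum_{y,s}p_{ys}\ell_{ys},\qquad \E_{\widetilde D}[L']=\sum_{y,s}r_{ys}p_{ys}\ell_{ys}.
\]
This decomposition is from \cite{SDS}. The first claim follows, with $r=r_{\min}$, once we show $r_{\max}\le(1+K)^2r_{\min}$.

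By symmetry between the labels, assume $\bn=1$. Let $(a,b,c,e)=(p_{00},p_{01},p_{10},p_{11})/M\in[\alpha,1]^4$ and $x=\beta c$. Up to a common factor,
\[
r_{00}=\frac{(a+b)(a+x)}a,\quad r_{01}=\frac{(a+b)(b+e)}b,\quad r_{10}=\frac{(x+e)(a+x)}c,\quad r_{11}=\frac{(x+e)(b+e)}e .
\]
If two subgroups share a label or a group, one bracket cancels from their ratio. What remains is a quotient of two numbers in $[\alpha,1+K]$, so it is at most $K(1+K)$. Next,
\[
\frac{r_{00}}{r_{11}}=\frac{a+b}a\cdot\frac{a+x}{e+x}\cdot\frac e{b+e}\le(1+K)K,
\]
and exchanging $a$ and $e$ bounds the inverse ratio. Finally, since $0\le x\le c$,
\[
\frac{r_{01}}{r_{10}}\le\frac{(a+b)(b+e)}{b\,ae}\le\frac{(1+Kb)^2}b,\qquad
\frac{r_{10}}{r_{01}}\le\frac{(a+c)(c+e)}{c\,ae}\le\frac{(1+Kc)^2}c .
\]
The function $z\mapsto(1+Kz)^2/z$ is convex. Its values at $\alpha$ and $1$ are $4K$ and $(1+K)^2\ge4K$. So all ratios are at most $(1+K)^2$.

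For the finite-sample bound, let $R'$ be the reweighed 0--1 risk and $\hat R'$ its empirical version. Apply Proposition \ref{prop:vc} under $\widetilde D$ to the four families of events $\{h\ne Y,\ Y=y,\ S=s\}$. We have $W_{ys}\le r_{\max}/\beta$. By Minkowski's inequality, all $h\in\cH$ satisfy
\[
\Big|\sqrt{\hat R'(h)}-\sqrt{R'(h)}\Big|\le\Big(\sum_{y,s}W_{ys}\frac\Lambda N\Big)^{1/2}\le2\sqrt{\frac{r_{\max}\Lambda}{\beta N}} .
\]
Since $\hat g$ minimizes $\hat R'$, we get $\sqrt{r_{\min}R(\hat g)}\le\sqrt{r_{\max}\OPT}+4\sqrt{r_{\max}\Lambda/(\beta N)}$, which gives the stated bound.

For the lower bounds, let $\cH$ consist of all functions of $X\in\{0,1,\star\}$. Fix the $p_{ys}$ and a bias with $\nu=0$, and take any $\rho$ with $1<\rho<r_{01}/r_{10}$. Set $X=Y$, except that a small mass $\zeta$ of subgroup $(0,1)$ and mass $\rho\zeta$ of subgroup $(1,0)$ are placed at $\star$. Then $\OPT=\zeta$. At $\star$, the reweighed cost of predicting $0$ is $r_{10}\rho\zeta$, which is less than the cost $r_{01}\zeta$ of predicting $1$. So $R(\hat g)\ge\rho\cdot\OPT$ with probability tending to one.

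For $(a,b,c,e)=(\alpha,1,1,\alpha)$, $\bn=1$ and $\bp\to0$, the ratio $r_{01}/r_{10}$ tends to $(1+K)^2$. For equal $p_{ys}$ and $\bp=\bn=\beta$, it equals $1/\beta$, which is unbounded.

For label bias, take equal $p_{ys}$, $\bp=\bn=1$, $\nu=4/5$ and $X=(Y,S)$, and let $\cH$ contain all functions. Then $\OPT=0$. At $X=(1,0)$, the reweighed costs of predicting $0$ and $1$ are $(2-\nu)/8$ and $(2+\nu)\nu/(8(1+\nu))$. The first is smaller, so $R(\hat g)\ge1/4$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}\label{app:mix}

\begin{proof}
Let $n_{ys}$ be the number of examples in subgroup $(y,s)$. Let $\ell_{ys}(h)$ and $\hat\ell_{ys}(h)$ be the true and empirical error rates there. Define
\[
\underline\ell_{ys}=\Big(\sqrt{\hat\ell_{ys}}-\sqrt{\Lambda/n_{ys}}\Big)_+^2,\qquad \underline R=\sum_{y,s}p_{ys}\underline\ell_{ys}.
\]
On $\mathcal E$ we have $\underline\ell_{ys}\le\ell_{ys}$ and $\sqrt{\ell_{ys}}\le\sqrt{\underline\ell_{ys}}+2\sqrt{\Lambda/n_{ys}}$. By Proposition \ref{prop:good}, $p_{ys}/n_{ys}\le4/(\beta N)$. Minkowski's inequality, taken over the subgroups and the coins of $\hat h$, gives
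\[
\sqrt{R(\hat h)}\le\sqrt{\underline R(\hat h)}+8\sqrt{\Lambda/(\beta N)} .
\]
It therefore suffices to ensure that $\underline R(\hat h)\le\rho\,\underline R(h)$ for all $h\in\cH$.

For (a), let $\hat h$ minimize $\sum_{y,s}\underline\ell_{ys}$. Then $\underline R(\hat h)\le M\sum_{y,s}\underline\ell_{ys}(h)\le K\underline R(h)$.

For (b), fix $s$ and consider the finite set $V=\{(\underline\ell_{0s}(h),\underline\ell_{1s}(h)):h\in\cH\}$. Let $\pi=(K,1)$ and $\pi'=(1,K)$. Let $z,z'\in V$ minimize the inner products with $\pi,\pi'$, with minimum values $g,g'$. The vector $(p_{0s},p_{1s})$ is a non-negative combination of $\pi$ and $\pi'$. So it suffices to find a mixture $\bar z$ of $z$ and $z'$ with $\pi\cdot\bar z\le\rho g$ and $\pi'\cdot\bar z\le\rho g'$.

If $K=1$ or $0\in V$, take $\bar z=z$. Otherwise put $P=Kg'/g-1$ and $Q=Kg/g'-1$. Since $\pi\le K\pi'$ and $\pi'\le K\pi$ coordinatewise,
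\[
g\le\pi\cdot z'\le(1+P)g,\qquad g'\le\pi'\cdot z\le(1+Q)g' .
\]
In particular $P,Q\ge0$. Also $(1+P)(1+Q)=K^2$ and $P+Q\ge2(K-1)$. For $\bar z=(Pz+Qz')/(P+Q)$, both $\pi\cdot\bar z/g$ and $\pi'\cdot\bar z/g'$ are at most
\[
\frac{P+Q+PQ}{P+Q}=\frac{K^2-1}{P+Q}\le\frac{K+1}2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix a group $s$ and put $v_0=\tau/t^4$. By \eqref{eq:z},
\begin{equation}\label{eq:psi}
\Psi:=\kappa-F=\kappa(\hat u+w)+\lambda(w-\check v)+\sqrt{\sigma w}/t .
\end{equation}
We compare $\Psi$ with $\Phi:=\kappa(u+w)+\sqrt{\sigma w}/t\ge0$. Their difference is
\[
\Psi-\Phi=\kappa(\hat u-u)+\lambda(\hat v-\check v)+\lambda(w-\hat v).
\]
By \eqref{eq:dev} and \eqref{eq:elem}, the first term has absolute value at most $t\kappa u+2\eta/t$. By \eqref{eq:flip} and $\tau\le\sqrt{\sigma w}$, the second has absolute value at most $5\sqrt{\sigma w}+2\eta$. The third lies in $[0,v_0]$ and vanishes if $\hat v\ge v_0$. Hence, for all $h\in\cH$,
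\begin{equation}\label{eq:sand}
(1-5t)\Phi-4\eta/t\ \le\ \Psi\ \le\ (1+5t)\Phi+4\eta/t+v_0\mathbf 1[\hat v<v_0].
\end{equation}

Now fix any $h^*\in\cH$. Starred quantities are evaluated at $h^*$, and from here on unstarred ones are evaluated at $\hat h_s$. Put $B^*=u^*+v^*$. The choice of $\hat h_s$ gives
\begin{equation}\label{eq:near}
\Psi\le\min_{h\in\cH}\Psi(h)+\eta/t^2\le\Psi^*+\eta/t^2 .
\end{equation}

\medskip\noindent\emph{Step 1: false negatives.} We claim that
\begin{equation}\label{eq:step1}
w\le(1+O(t))B^*+O_t(\tau).
\end{equation}
By \eqref{eq:dev} and \eqref{eq:elem}, $w^*\le(1+t)v^*+O_t(\tau)$. If $h^*$ is a candidate in step 3 of the learner, then $w\le w^*$ and the claim holds.

Otherwise $\Psi^*>\min_h\Psi(h)+\eta/t^2\ge\Psi$. By \eqref{eq:sand}, $\min_h\Psi(h)\ge-4\eta/t$, so $\Psi^*\ge(1-4t)\eta/t^2$. As $t\le1/20$, this gives $4\eta/t\le5t\Psi^*$. Substituting into \eqref{eq:sand}, we obtain
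\[
(1-5t)\Phi\le(1+5t)\Psi^*,\qquad (1-5t)\Psi^*\le(1+5t)\Phi^*+v_0 .
\]
Thus $\Phi\le\theta(\Phi^*+v_0)$, where $\theta=\big(\frac{1+5t}{1-5t}\big)^2=1+O(t)$. Since $\Phi$ is a sum of two terms, at least one of the following holds:
\[
\kappa(u+w)\le\theta\kappa(u^*+w^*),\qquad\text{or}\qquad \sqrt{\sigma w}/t\le\theta\big(\sqrt{\sigma w^*}/t+v_0\big).
\]
The first gives $w\le\theta(u^*+w^*)$. The second, with $\sigma\ge\tau$, gives $\sqrt w\le\theta(\sqrt{w^*}+\sqrt\tau/t^3)$. Each implies \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: the sum of the two error rates.} We claim that
\begin{equation}\label{eq:step2}
\kappa(u+w-v_0)\le(1+O(t))\kappa B^*+O_t\big(\omega+\sqrt{\lambda\omega v^*}\big).
\end{equation}

Suppose first that $\hat v^*\ge v_0$. Then $w^*=\hat v^*$ and $\sqrt\tau\le t^2\sqrt{w^*}$, so \eqref{eq:dev} gives $w^*\le(1+O(t))v^*$. By \eqref{eq:sand} and \eqref{eq:near},
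\[
\kappa(u+w)\le\Phi\le(1+O(t))\big(\kappa(u^*+w^*)+\sqrt{\sigma w^*}/t\big)+O_t(\eta).
\]
If $\lambda\ge1/2$, then $\sigma\le4\lambda\omega$, and so $\sqrt{\sigma w^*}/t=O_t(\sqrt{\lambda\omega v^*})$. If $\lambda<1/2$, then $\kappa>1/2$ and
\[
\frac{\sqrt{\sigma w^*}}t\le\frac{\sqrt{\tau w^*}}t+\frac{\sqrt{\eta w^*}}t\le tw^*+\Big(tw^*+\frac\eta{t^3}\Big)\le4t\kappa w^*+\frac\eta{t^3}.
\]
Since $\eta\le\omega$, both cases give \eqref{eq:step2}.

Suppose next that $\hat v^*<v_0$, so that $w^*=v_0\le w$. Put $b=\sqrt\sigma/t-3\sqrt{\lambda\omega}\ge0$. From \eqref{eq:psi}, \eqref{eq:flip} and $\hat v\le w$,
\begin{align*}
\Psi&\ge\kappa(\hat u+w)+b\sqrt w-2\omega\ \ge\ \kappa(\hat u+w)+b\sqrt{v_0}-2\omega,\\
\Psi^*&\le\kappa(\hat u^*+v_0)+\lambda v_0+\sqrt{\sigma v_0}/t .
\end{align*}
When these are inserted in \eqref{eq:near}, the terms $\sqrt{\sigma v_0}/t$ cancel. Since $\lambda v_0\le\omega/t^4$, we get
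\[
\kappa(\hat u+w-v_0)\le\kappa\hat u^*+\lambda v_0+3\sqrt{\lambda\omega v_0}+2\omega+\eta/t^2\le\kappa\hat u^*+O_t(\omega).
\]
By \eqref{eq:dev} and \eqref{eq:elem}, $\kappa u\le(1+t)\kappa\hat u+2\eta/t$ and $\kappa\hat u^*\le(1+t)\kappa u^*+2\eta/t$. This proves \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: the risk.} Let $x=w-v_0\ge0$. By \eqref{eq:dev} and \eqref{eq:elem}, $v\le(1+t)x+O_t(\tau)$. Also
\[
au+cx\le a(u+x)+(c-a)_+\,x .
\]
Bound $u+x$ by \eqref{eq:step2} and $x$ by \eqref{eq:step1}. Since $a+(c-a)_+=\max(a,c)$,
\[
au+cv\le(1+O(t))\max(a,c)\,B^*+O_t\Big(c\tau+\frac{a\omega}\kappa+\frac{a\sqrt{\lambda\omega v^*}}\kappa\Big).
\]
We have $\max(a,c)B^*\le K(au^*+cv^*)$. By \eqref{eq:counts} and $v^*\le1$, the last term is $O_t(\Delta_0+\sqrt{cv^*\Delta_1})$. Summing over the two groups gives
\[
R(\hat h)\le(1+O(t))K\,R(h^*)+O_t\big(\Delta_0+\sqrt{R(h^*)\Delta_1}\big).
\]
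This holds on $\mathcal E$ for every $h^*\in\cH$. Letting $R(h^*)\to\OPT$ proves the first assertion.

If $C\ge(1+2\gamma)K$, then $C-(1+\gamma)K\ge\gamma C/3$. By the AM--GM inequality, the term $O_\gamma(\sqrt{\OPT\,\Delta_1})$ is at most $(\gamma C/3)\OPT+O_\gamma(\Delta_1/C)$. Hence $R(\hat h)\le C\cdot\OPT+O_\gamma(\Delta_0+\Delta_1/C)$. The stated sample size makes the last term at most $\epsilon$. It also implies \eqref{eq:burn}, because $\epsilon\le\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:proper}}\label{app:proper}

\begin{proof}
Let $B(h)$ and $G(h)$ be the values of $u+v$ on groups $0$ and $1$. Both lie in $[0,2]$. Let $T$ be the sum over the two groups of $\tau+\omega/\kappa+\lambda\omega/\kappa^2$. By \eqref{eq:counts}, and since \eqref{eq:burn} gives $\Delta_0\le p_{ys}$,
\begin{equation}\label{eq:T}
MT=O(K\Delta_0+K^2\Delta_1).
\end{equation}
In the rest of the proof, $\kappa,\lambda,\hat u,\hat v,\check v$ refer to group $0$. By \eqref{eq:z},
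\[
\bar B:=1-\hat J/\kappa=\hat u+\hat v+(\lambda/\kappa)(\hat v-\check v).
\]
Let $t\in(0,1/20]$. By \eqref{eq:flip} and AM--GM, the last term has absolute value at most $t\hat v+O(T/t)$, and $\hat v\le2v+2\tau$. Together with \eqref{eq:dev} and \eqref{eq:elem}, this shows that all $h\in\cH$ satisfy
\begin{equation}\label{eq:BG}
|\bar B-B|\le3tB+O(T/t),\qquad |\hat G-G|\le tG+O(T/t).
\end{equation}
Put $r=\hat J_{\max}/\kappa$ and $\phi=1-\hat J/\hat J_{\max}\in[0,2]$. Then $\bar B=1-r+r\phi$, and $\hat h$ minimizes $\hat G+\phi/2$. Fix $h^*\in\cH$. Starred quantities refer to $h^*$ and unstarred ones to $\hat h$.

Suppose $r\le1$. From $\hat G+\phi/2\le\hat G^*+\phi^*/2$ we get
\[
\hat G+\phi\le2(\hat G^*+\phi^*),\qquad \hat G+1\le\hat G^*+2\le2(\hat G^*+1).
\]
Adding these with weights $r$ and $1-r$ gives $\hat G+\bar B\le2(\hat G^*+\bar B^*)$.

Suppose $r>1$. Then $\hat h$ also minimizes $2r\hat G+\bar B$. By \eqref{eq:BG}, $r=\max_h|1-\bar B(h)|\le1+6t+O(T/t)$. Since $\hat G\ge0$ and $\hat G^*\le2$,
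\[
\hat G+\bar B\le2r\hat G^*+\bar B^*\le(2+12t)\hat G^*+\bar B^*+O(T/t).
\]

In both cases, \eqref{eq:BG} gives $G+B\le(2+O(t))(G^*+B^*)+O(T/t)$. Finally, $R(\hat h)\le M(G+B)$ and $M(G^*+B^*)\le KR(h^*)$. Take $t$ proportional to $\gamma$ and apply \eqref{eq:T}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:factor}}\label{app:factor}

\begin{proof}
Each part uses two instances with the same $\widetilde D$, so the learner's output has the same law in both. We give masses and risks before normalization, which does not affect ratios. In all instances, both subgroups of group $1$ have mass $1$ and satisfy $X=Y$.

(a) Place group $0$ at a third point $\star$, with $p_{00}=1$, and let $\cH$ contain all functions of $X$. In the first instance, $p_{10}=\alpha$ and $\bp=1$. In the second, $p_{10}=K$ and $\bp=\alpha^2$. Suppose the output predicts $1$ on group $0$ with probability $q$. Then $R/\OPT$ is at least $Kq+1-q$ in the first instance and at least $q+K(1-q)$ in the second. The larger of these is at least $(K+1)/2$, and it equals $K$ if $q\in\{0,1\}$. So for each $N$, in one of the instances the ratio is this large with probability at least $1/2$.

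(b) Let $X\in\{0,1\}$. Fix $\nu\in(0,1)$ and $\zeta\in(0,1/2]$, and put $b=\alpha\nu/(2(1-\zeta))\le1$. Group $0$ is as follows.
\begin{itemize}[nosep]
\item Instance A has $p_{00}=p_{10}=K$ and $X=Y$. Its bias parameters are $\bp=\alpha^2/2$, $\bn=\alpha\zeta b$ and flip rate $\nu$.
\item Instance B has $p_{00}=1$ and $p_{10}=\alpha$. All positives and a fraction $1-\zeta$ of the negatives have $X=1$. Its bias parameters are $\bp=(1-\nu)/2$, $\bn=b$ and flip rate $0$.
\end{itemize}
In both, the observed pairs (feature, label) $=(1,1),(1,0),(0,0)$ of group $0$ have masses $\alpha(1-\nu)/2$, $\alpha\nu/2$ and $\zeta b$.

Let $\cH$ contain all functions of $(x,s)$, and let $q$ be the probability that the output predicts $1$ at $x=1$, $s=0$. Instance A has $\OPT=0$, so any finite factor forces $q\to1$ in probability. In instance B, $R\ge q(1-\zeta)$ and $\OPT\le\alpha$. The factor is therefore at least $(1-\zeta)K$.

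Now let $\cH=\{h_1,h_2\}$, where
\[
h_1(x,1)=x,\quad h_1(x,0)=1-x,\qquad h_2(x,1)=0,\quad h_2(x,0)=x .
\]
The risks $(R(h_1),R(h_2))$ are $(2K,1)$ in A and $(\alpha+\zeta,2-\zeta)$ in B. For each $N$, one of the two classifiers is output with probability at least $1/2$. So the factor is at least $\min\{2K,(2-\zeta)/(\alpha+\zeta)\}$. Letting $\zeta\to0$ proves both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:samples}}\label{app:samples}

\begin{proof}
Let $k=\lfloor(d-3)/2\rfloor\ge d/6$ and $e=8\epsilon/k$. All features are points $(z,z^2,\dots,z^{d-1})$ with $z$ an integer. For any $k+1$ such points, the halfspace $\prod_{i=1}^{k+1}(z-z_i)^2<1/2$ separates them from all the others.

\medskip\noindent\emph{The instances.} We will choose a label $y_0$ and masses $e'\in(0,2e]$ and $e''\in[0,e/(8C)]$. Group $0$ contains $k$ disjoint blocks of $L=1+\lceil e/e'\rceil$ points. One point of each block, chosen uniformly and independently, is \emph{special}. It has mass $e$ with label $y_0$ and mass $e''$ with label $1-y_0$. Every other point of the block has mass $e'$, all with label $1-y_0$.

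The blocks have total mass at most $5ke\le1/4$. Put the remaining mass of each subgroup $(y,s)$ on a further point $x_y$, so that all $p_{ys}=1/4$. Some halfspace predicts $y_0$ exactly at $x_{y_0}$ and the special points. Hence $\OPT\le ke''\le\epsilon/C$, and the learner has $R(\hat h)\le2\epsilon$ with probability at least $9/10$.

\medskip\noindent\emph{Reduction to testing.} Suppose that moving the special point of any one block always changes the law of the sample by at most $1/2$ in total variation. We derive a contradiction. Let $q_j$ be the probability that $\hat h$ predicts $y_0$ at point $j$ of a block. If $i$ is the special point, the block contributes at least
\[
e\Big(1-q_i+\frac1{L-1}\sum_{j\ne i}q_j\Big)\in[0,2e]
\]
to the risk, since $e'\ge e/(L-1)$. Fix the other blocks, and write $\E_i$ for expectation when $i$ is special. Then $\E_iq_j\ge\E_jq_j-1/2$. Averaging over $i$, the displayed quantity has mean at least $e/2$. Its sum over the blocks thus has mean at least $4\epsilon$ and never exceeds $16\epsilon$. So the sum exceeds $2\epsilon$ with probability at least $1/7>1/10$, a contradiction.

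In both constructions below, all points of a block have the same mass under $\widetilde D$. For a given block, let $\widetilde D_0$ be obtained from $\widetilde D$ by giving the special point the same law of the observed label as the other points. Then $\widetilde D_0$ does not depend on which point of that block is special. By symmetry, the distance between $\widetilde D^N$ and $\widetilde D_0^N$ is the same for all blocks and instances. The triangle inequality and the previous paragraph therefore give
\begin{equation}\label{eq:tv}
\mathrm{TV}(\widetilde D^N,\widetilde D_0^N)>1/4 .
\end{equation}
The retention probability satisfies $Z\ge1/2$, because group $1$ has mass $1/2$.

\medskip\noindent\emph{Case $\bp\le\bn$.} Take $y_0=1$, $e''=0$ and $e'=e\bp/\bn$. Each point of a block has biased mass $\bp e/Z$. Only the special point can show label $1$, and it does so with probability $1-\nu$. So $\mathrm{TV}(\widetilde D,\widetilde D_0)\le2e\bp(1-\nu)=2e/\Gamma_0$, and \eqref{eq:tv} gives $N>\Gamma_0/(8e)$. This suffices, since $\Gamma_1\le\Gamma_0$ in this case.

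\medskip\noindent\emph{Case $\bn<\bp$.} Take $y_0=0$, $e''=e/(8C)$ and $e'=e''+e\bn/\bp$. Each point of a block has biased mass $\mu=\bp e'/Z$. Ordinary points show label $1$ with probability $1-\nu$. The special point does so with probability $(1-\nu)(1-\theta)$, where
\[
\theta=\frac{\bn e}{\bp e'}\le\frac{8C\bn}{\bp},\qquad \mu\theta\le2\bn e .
\]
Thus $\mathrm{TV}(\widetilde D,\widetilde D_0)=\mu\theta(1-\nu)\le2e/\Gamma_0$, and again $N>\Gamma_0/(8e)$. If $\nu=0$, then $\Gamma_1=0$ and we are done. If $\nu>0$, bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(\widetilde D\,\|\,\widetilde D_0)\le\mu\,\frac{(1-\nu)^2\theta^2}{\nu(1-\nu)}\le\frac{16\,Ce\,(1-\nu)\bn^2}{\nu\bp}=\frac{16\,Ce}{\Gamma_1}.
\]
By Pinsker's inequality, \eqref{eq:tv} requires $N\cdot\mathrm{KL}(\widetilde D\,\|\,\widetilde D_0)>1/8$. Hence also $N>\Gamma_1/(128\,Ce)$. Since $1/e\ge d/(48\epsilon)$, the theorem follows.
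\end{proof}

\end{document}
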